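# Proof of Freezable Chaos in Coupled Neuronal-Synaptic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark and Abbott predicted that a chaotic random network with Hebbian synapses can store its current state simply by ceasing to modify them. We prove that this phase exists in their model, without noise or an assumed separation of timescales, when the gain $g$ is near one. The infinite network stays chaotic for all time, with an explicit autocovariance and Lyapunov exponent. This holds for plasticity strengths $0\le k<1$ just above $g=1$, and also in a region with $g<1$, where plasticity creates the chaos. If $k>k_c=2/(\sqrt3\pi)$, halting plasticity sends the *finite* network, with high probability, to an exponentially stable fixed point correlated with the halt-time state. This memory lasts forever and can be recalled from a weak cue. If $k<k_c$, the mean-field overlap is lost. The passage to finite networks rests on a theorem valid at all parameter values: a stable mean-field fixed point captures the finite network for infinite time, although the stored couplings are correlated with the random ones.

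## I. Introduction

A working memory must hold patterns that a circuit has never produced before. Clark and Abbott [1] proposed that ongoing Hebbian plasticity does this at no extra cost. In their network, neurons chase a fixed point that the synapses keep moving, so stopping the synapses turns the present state into a memory. They called this *freezable chaos* and supported it with simulations and a two-replica dynamical mean-field theory (DMFT). Assuming stationarity, they found its onset at $k=2/(\sqrt3\pi)$ as $g\to1^+$.

The model extends that of Sompolinsky, Crisanti and Sommers [2]. Once halted, it is a random network with correlated low-rank structure [3,4]. Freezing has since been found in other high-dimensional systems [5] and extended to limit cycles [6]. Other recent work treats the effect of plasticity on the order of the transition [7] and the Lyapunov spectrum of the nonplastic network [8]. These analyses use physicists' methods. Rigorous mean-field limits such as [9,10] concern fixed couplings and bounded times.

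Freezable chaos is out of reach of such limits. One must show that the chaos lasts, that the halted dynamics select the predicted fixed point, and that a finite network never leaves it. The last point exchanges the limits $N\to\infty$ and $t\to\infty$ for a non-normal Jacobian that depends on its own random matrix.

We carry out all three steps near $g=1$. The autocovariance for $g>1$, the threshold and the overlap agree with the predictions of [1]. The proofs, the finite-network theorem and the explicit chaotic branch for $g<1$ are new.

## II. Model

On $\mathbb R^N$, write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|$, and $(a\otimes b)f=a\langle b,f\rangle$. The network is

$$
(1+\partial_t)x=(J+A)\phi,\qquad (1+p\partial_t)A=k\,\phi\otimes\phi,\qquad A(0)=0. \tag{1}
$$

Here $\phi=\tanh x$, the $J_{ij}\sim\mathcal N(0,g^2/N)$ are independent, and $p>0$ is fixed. *Halting* at $t_h$ means holding $A$ at $A(t_h)$ afterwards. With $\xi$ a standard Gaussian vector independent of $J$, the initial state is

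$$
x(0)=\sqrt\gamma\sum_{n\ge0} a_n(J/g)^n\xi,\qquad \varrho(j):=\sum_n a_na_{n+j},\qquad \varrho(0)=1. \tag{2}
$$

The parameter $\gamma$ is small, and we consider two regimes.

**Regime I ($g>1$).** Fix $0\le k<1$ and set $g=1+(1-k)\gamma$. The initial state is unstructured: $x(0)=\sqrt\gamma\,\xi$.

**Regime II ($g<1$).** Fix $b\in(5/6,5/3)$ and set
$$k=1+b\gamma,\qquad g=1-(b-5/6)\gamma^2.$$
Thus $(1-g)/(k-1)^2$ can be any number in $(0,3/10)$. The origin is now stable, so the initial state must be prepared. We take finitely many $a_n$ with $\varrho(j)=\operatorname{sech}(\gamma j/\sqrt3)+o(1)$ uniformly and $1-\varrho(1)=O(\gamma^2)$. An example is $a_n\propto\varphi(\gamma(n-n_0)/\sqrt3)$ for $0\le n\le2n_0$, where $n_0=\lceil\gamma^{-3/2}\rceil$ and $\varphi$ is an even Schwartz function with $\varphi*\varphi=\operatorname{sech}$.

Constants in $\lesssim$ and $O(\cdot)$, and rates $c_0>0$, do not depend on $\gamma$. "With high probability" refers to $N\to\infty$ with everything else fixed.

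## III. Phase diagram

The infinite network is constructed in Sec. IV A. Let $C(t,s)=\langle\phi(t),\phi(s)\rangle$ be its autocovariance.

**Theorem 1 (chaos).** *In either regime, for every $\delta>0$ there are $T_0,\gamma_0>0$ such that the infinite network satisfies the following for $\gamma<\gamma_0$.*

*(a) For all $t\ge T_0/\gamma^2$ and $0\le s\le t$,*
$$\left|C(t,s)/\gamma-\operatorname{sech}\big(\gamma(t-s)/\sqrt3\big)\right|\le\delta.$$

*(b) Let $v(t)$ be the neuronal part of an infinitesimal perturbation, given initially by (2) with an independent vector $\xi'$. Then $\limsup_{t\to\infty}t^{-1}\log\|v(t)\|$ is within $\delta\gamma^2$ of $\gamma^2/2$.*

In Regime I, plasticity therefore multiplies the Lyapunov exponent by $(1-k)^{-2}$ to leading order.

Put $\kappa(\tau)=\operatorname{sech}(\tau/\sqrt3)$ and $k_c=1/\int_0^\infty\kappa=2/(\sqrt3\pi)$. For $k>k_c$, define $\lambda>0$ by

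$$
k\int_0^\infty e^{-\lambda\tau}\kappa(\tau)\,d\tau=1. \tag{3}
$$

**Theorem 2 (freezing).** *In either regime, for all $\delta,\beta>0$ there are $T_0,\gamma_0>0$ such that the following holds for $\gamma<\gamma_0$ and every halting time $t_h\ge T_0/\gamma^2$.*

*(a) Suppose $k>k_c$, as is always the case in Regime II. With high probability:*

- *The halted finite network converges as $t\to\infty$ to a fixed point $x^*_N$.*
- *This point attracts a ball exponentially, with radius and rate independent of $N$.*
- *The cosine of the angle between $x_N^*$ and $x(t_h)$ is within $\delta$ of $\sqrt{\lambda/k}$, and $\|x_N^*\|^2/\gamma$ is within $\delta$ of $\lambda+1-k$.*
- *Started instead from the cue $\beta x(t_h)+\sqrt\gamma\,\xi'$, the halted network converges to the same point.*

*(b) Suppose $k<k_c$. Then the halted infinite network satisfies*
$$\limsup_{L\to\infty}\frac1L\int_{t_h}^{t_h+L}\langle x(t),x(t_h)\rangle^2\,dt\le\delta\gamma^2.$$

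## IV. Dynamical mean-field theory

### A. The infinite network

Let $\mathcal G=\mathcal G_0\oplus\mathcal G_1$ be a separable Hilbert space of centered jointly Gaussian variables, with both summands infinite-dimensional. Let $H$ be the space of square-integrable functions of $\mathcal G$. Write $P$ for the projection onto $\mathcal G$ and $P^\perp=1-P$. Fix an isometry $U$ of $H$ onto $\mathcal G_1$.

The *infinite network* is (1) posed in $H$, with $J=gU$ and with $\xi,\xi'$ orthonormal in $\mathcal G_0$. Since $gU\phi(t)$ is Gaussian with covariance $g^2C(t,s)$, this is the nonstationary single-site problem of [1].

A *program* builds finitely many vectors from independent standard Gaussian inputs. It may multiply by $J$, form linear combinations with coefficients continuous in earlier inner products, and apply coordinatewise maps. The maps must have linear growth and be continuous almost everywhere for the limiting law.

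**Lemma 1.** *The joint empirical law of the vectors of a program converges in probability, in quadratic Wasserstein distance, to the law of their counterparts in $H$. So do solutions of (1), halted or not, at finitely many times.*

*Proof.* This is the Gaussian conditioning argument of [11,12]. Suppose $J$ has so far been applied to orthonormal vectors $p_1,\dots,p_m$. Orthogonalize the next query against them. If the residual vanishes in the limit, discard it, since $\|J\|\le3g$ with high probability. Otherwise normalize it to $p_{m+1}$.

Given the past, $Jp_{m+1}/g$ is a fresh standard Gaussian vector. Likewise, $Up_{m+1}$ is a standard Gaussian variable independent of $\mathcal G_0$ and $Up_1,\dots,Up_m$. The law of large numbers completes the induction. Finally, (1) has Lipschitz constants independent of $N$, so Euler programs approximate it uniformly. ∎

Put $B=U-1$. Then $e^{aB}=\sum_n\pi_a(n)U^n$, where $\pi_a$ is the Poisson law of mean $a$. Hence

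$$
\|e^{aB}\|\le1,\qquad \|Be^{aB}\|\lesssim(1+a)^{-1/2}. \tag{4}
$$

The following estimate is what makes long times accessible.

**Lemma 2.** *If $\dot r=Br+PBh+\rho$, with $r(0)=0$ and $\rho\in\mathcal G$, then*
$$\|r(t)\|\le\Big(\int_0^t\|h\|^2\Big)^{1/2}+\int_0^t\|\rho\|.$$

*Proof.* By linearity and (4), we may assume $\rho=0$. Since $r\in\mathcal G$ and $U$ is an isometry,
$$\partial_t\|r\|^2=-\|Br\|^2-2\langle Br,Uh\rangle\le\|h\|^2.\qquad∎$$

If $f\perp\mathcal G$, then $Uf=PBf$, so the lemma covers forcing by $Uf$. For $f,f'\perp\mathcal G$ we also have $U^mf\perp U^n\xi$ for all $m,n$, and

$$
\langle e^{aB}Uf,e^{a'B}Uf'\rangle=\mathcal K(a,a')\langle f,f'\rangle,\qquad \mathcal K(a,a')=\sum_n\pi_a(n)\pi_{a'}(n). \tag{5}
$$

The kernel $\mathcal K$ has unit integral in each argument.

### B. Reduction near $g=1$

Write $z=Px$, $w=P^\perp x$, $q=\|z\|^2$ and $F=-(z^3-3qz)/3$. Let $\eta=\gamma^{1/2}+(1+t)^{-1/2}$ in Regime I, and $\eta=\gamma^{1/2}$ in Regime II.

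**Lemma 3.** *As long as $q\le2\gamma$, we have $\|w\|_{L^6}\lesssim\gamma^{5/2}$ and $\|\dot z\|\lesssim\gamma^{1/2}\eta$. After time is reparametrized at a rate $1+O(\gamma)$,*

$$
\dot z=Bz+\sigma z+UF+PBh+\rho,\qquad \|h\|\lesssim\gamma^{3/2}\eta,\quad\|\rho\|\lesssim\gamma^{5/2}\eta. \tag{6}
$$

*Here $\rho\in\mathcal G$, and the scalar $\sigma$ satisfies*

$$
\sigma=\begin{cases}(1-k)(\gamma-q)+O(\gamma\eta)&\text{in Regime I},\\ g-1+(k-1)q-q^2+O(\gamma^{5/2}+\gamma e^{-c_0t})&\text{in Regime II}.\end{cases} \tag{7}
$$

*In Regime I, $q\le2\gamma$ for all time.*

*Proof.* We have $A\phi(t)=\int_0^tK(t,s)\phi(s)\,ds$, where $K=(k/p)e^{-(t-s)/p}C(t,s)$. Thus $(1+\partial_t)w=\int KP^\perp\phi$.

While $\|w\|_{L^6}\le\gamma^{1/2}$, we have $|K|\lesssim\gamma e^{-(t-s)/p}$. Since $P$ is bounded on $L^6$, also $\|P^\perp\phi\|_{L^6}\lesssim\|w\|_{L^6}+\gamma^{3/2}$. Continuity then gives $\|w\|_{L^6}\lesssim\gamma^{5/2}$.

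Let $\chi=\mathbb E\phi'(z)=1-q+2q^2+O(\gamma^3)$. Gaussian integration by parts and the bound $|\phi(x)-\phi(z)-w|\lesssim(z^2+w^2)|w|$ give

$$
P\phi=\chi z+O(\gamma^{7/2}),\qquad P^\perp\phi=F+O(\gamma^{5/2}). \tag{8}
$$

*Removing the delay.* Project (1) onto $\mathcal G$ and substitute $z(s)=z(t)-\int_s^t\dot z$. This yields
$$
\dot z+\int_0^tK_1(t,s)\dot z(s)\,ds=gPB\phi+\sigma_0z+O(\gamma^{7/2}),
$$
where $\sigma_0=g\chi-1+\int_0^tK(t,s)\chi(s)\,ds$ and $|K_1|\lesssim\gamma e^{-(t-s)/p}$.

The Volterra operator on the left has inverse $1+K_2$, with $|K_2|\lesssim\gamma e^{-(t-s)/2p}$. Apply it, and replace $z(s)$ by $z(t)$ under $K_2$. Then divide by $\alpha=(1+K_2)(g\chi)=1+O(\gamma)$ and take $\int\alpha\,dt$ as the new time. We obtain the equation in (6), with $\sigma=(1+K_2)\sigma_0/\alpha$ and
$$
\|h\|+\|\rho\|/\gamma\lesssim\gamma^{5/2}+\gamma d,\qquad d=\int_0^te^{-c_0(t-s)}\|z(t)-z(s)\|\,ds.
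$$

*Slowness.* Trivially $d\lesssim\gamma^{1/2}$ and $|\sigma|\lesssim\gamma$. Suppose $\ell\le\gamma^{-2}$ and $\int_{t-\ell}^t|\sigma|\lesssim1$. By Lemma 2, forcing at lags in $[2^j,2^{j+1}]$ contributes $O(\gamma^{3/2}2^{j/2})$ to $z(t-2^j)$. By (4), it contributes $O(\gamma^{3/2})$ to $Bz(t)$. Summing over $j$,

$$
\|Bz(t)\|+\|\dot z(t)\|\lesssim\|Be^{\ell B}z(t-\ell)\|+\gamma^{3/2}\log(1/\gamma). \tag{9}
$$

Take $\ell=\min(t,1/\gamma)$, and in Regime II use $\|Bz(0)\|^2=2\gamma(1-\varrho(1))\lesssim\gamma^3$. Then $\|\dot z\|+d\lesssim\gamma^{1/2}\eta$. This proves (6) and gives
$$\sigma=g-1+(k-1)q+O(\gamma\eta+\gamma e^{-c_0t}),$$
which is (7) in Regime I.

*The amplitude.* As in Lemma 2,
$$\dot q=2\sigma q-\|Bz\|^2-2\langle Bz,U(F+h)\rangle+2\langle z,\rho\rangle\le2\sigma q+O(\gamma^3).$$
In Regime I, $\int_0^{1/\gamma}\gamma\eta=o(1)$, and $\eta=o(1)$ afterwards. Hence $q\le\gamma(1+o(1))$ for all time.

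In Regime II, the estimate of $\sigma$ permits $\ell=\min(t,\gamma^{-3/2})$ in (9). So $\|Bz\|+\|\dot z\|\lesssim\gamma^{5/4}$ and $|\dot q|\lesssim\gamma^{5/2}+\gamma^2e^{-c_0t}$. By (8),
$$C(t,s)=\tfrac12\chi(t)\chi(s)\big[q(t)+q(s)-\|z(t)-z(s)\|^2\big]+O(\gamma^3).$$
Hence $\sigma=g\chi-1+k\chi^3q$, up to the error in (7). Expanding $\chi$ finishes the proof. ∎

We use the new time for the rest of this section. This does not affect the statement of Theorem 1.

### C. Chaotic states: proof of Theorem 1(a)

Define
$$\Lambda=e^{-2\int_0^t\sigma},\qquad X=\sqrt{\Lambda/\gamma}\,z,\qquad c(t,s)=\langle z(t),z(s)\rangle/\gamma.$$
The slow time is $T=\gamma^2t/3$, and similarly $S=\gamma^2s/3$. The scaled lag is $u=\gamma(t-s)/\sqrt3$. By (6) and Lemma 2,

$$
\begin{aligned}X(t)&=e^{tB}X(0)+\int_0^te^{(t-t')B}U\sqrt{\Lambda/\gamma}\,F\,dt'+r(t),\\ \|r(t)\|&\lesssim\gamma\Big(\int_0^t\eta^2\Lambda\Big)^{1/2}+\gamma^2\int_0^t\eta\,\Lambda^{1/2}.\end{aligned} \tag{10}
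$$

The first two terms are orthogonal. The second has squared norm $\lesssim\gamma^2\int_0^t\|X\|^2$.

**Step 1: bounded slow times.** Let $T\le L$, and allow constants to depend on $L$. In Regime II, while $q\le2\gamma$, we have $\Lambda\asymp1$ and $r=o(1)$. In Regime I, (7) says

$$
\dot\Lambda=-2(1-k)\gamma\big[(1+O(\eta))\Lambda-\|X\|^2\big]. \tag{11}
$$

Let $\Sigma=\sup(1+t)^{1/2}\|X\|^2\ge1$. Then (11) gives $\Lambda\lesssim e^{-c_0\gamma t}+\Sigma(1+t)^{-1/2}$, so $\|r\|^2\lesssim\Sigma\gamma^2\log(1/\gamma)$. Since $\mathcal K(t,t)\asymp(1+t)^{-1/2}$, Gronwall's inequality in (10) gives $\Sigma\lesssim1+o(1)\Sigma$. Thus $\Sigma\lesssim1$.

Orthogonality gives $2\Lambda\ge\|X\|^2\gtrsim(1+t)^{-1/2}$. Therefore $\Lambda\asymp t^{-1/2}$ for $t\ge t_1:=\gamma^{-3/2}$.

In both regimes, the part of the $F$-integral with $t'\le t_1$ has squared norm $o(\Lambda(t))$. We absorb it into $r$, so that still $\|r\|^2=o(\Lambda)$.

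Put $E(t,t')=\sqrt{\Lambda(t')/\Lambda(t)}$. Wick's formula gives $\langle F(t),F(s)\rangle=\frac23\gamma^3c^3$. Whenever $\|r\|^2=o(\Lambda)$, (5) therefore yields

$$
\begin{aligned}c(t,s)={}&E(t,0)E(s,0)\sum_{n,m}\pi_t(n)\pi_s(m)\varrho(n-m)\\&+\frac{2\gamma^2}3\int_{t_1}^t\!\!\int_{t_1}^sE(t,t')E(s,s')\mathcal K(t-t',s-s')\,c(t',s')^3\,ds'dt'+o(1).\end{aligned} \tag{12}
$$

The integral is zero if $t$ or $s$ is below $t_1$.

By the local central limit theorem and Scheffé's lemma, $(\gamma^2/3)\mathcal K\,dt\,ds$ converges to $(4\pi T)^{-1/2}e^{-u^2/4T}dT\,du$ in total variation on bounded ranges of $T$. The limit equation, justified in Step 3, is

$$
\partial_Tc=\partial_u^2c+2c^3-\mu(T)c,\qquad\mu=\partial_T\log\Lambda. \tag{13}
$$

With $Q=c(T,0)$, it is closed by $Q=1$ in Regime I and by $\mu=1+6(Q-1)(Q+1-b)$ in Regime II. Solutions are bounded and even in $u$, and are understood in the mild sense for $Y=\Lambda c$. In both regimes, $c=\operatorname{sech}u$ with $\mu=1$ is stationary. The Appendix proves the following.

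**Proposition 4.** *(a) In Regime I, if $Y$ starts from a point mass at $u=0$, then $0<c\le\operatorname{sech}u$ and $1-1/(2T)\le\mu\le1$. Moreover, $\|c-\operatorname{sech}\|_\infty$ is bounded by a fixed function of $T$ that tends to zero.*

*(b) In either regime, a solution on $(-\infty,0]$ that stays sufficiently close to $\operatorname{sech}$ in supremum norm equals $\operatorname{sech}$.*

**Step 2: continuation.** Fix a small $\delta$. Choose $u_0$ with $\operatorname{sech}u_0\le\delta/2$. Choose $T_0$ beyond which the bound in Proposition 4(a) is at most $\delta/2$; in Regime II, take $T_0=0$. Let $t_*$ be the first time at which one of the following fails for some $s\le t$:

- (H1) $|c(t,s)|\le\delta$ for $u\ge u_0$.
- (H2) $|c(t,s)-\operatorname{sech}u|\le\delta$ for $u\le u_0$ and $T\ge T_0$.
- (H3) $\Lambda(s)/\Lambda(t)\le2e^{-(T-S)/4}$ for $1\le S\le T$.

We show that for small $\gamma$ all three hold with a strict margin up to $t_*$. This forces $t_*=\infty$.

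In Regime II, (H2) ensures $q\le2\gamma$. Step 1 and (H3) give $\|r\|^2=o(\Lambda)$, so (12) holds uniformly up to $t_*$. They also give $\gamma^2\int_{t_1}^tE(t,t')^2dt'\le C_0$, with $C_0$ independent of $\delta$.

By Schur's test, the measure $\gamma^2EE\mathcal K$ in (12) gives a product of sets $I\times I'$ mass at most
$$\Big(\gamma^2\int_IE(t,t')^2dt'\Big)^{1/2}\Big(\gamma^2\int_{I'}E(s,s')^2ds'\Big)^{1/2}.$$
Its total mass is thus at most $C_0$. The mass at slow times below $1/L$, or more than $L$ in the past, tends to zero uniformly as $L\to\infty$. On the remainder, $E$ is bounded in terms of $L$.

**Step 3: bounded lags.** Take any sequence $\gamma\to0$ and times $t\le t_*$. If $T\to0$, the integral in (12) vanishes. The first term is then $o(1)$ for $u\ge u_0$ in Regime I, and $\operatorname{sech}u+o(1)$ in Regime II.

Otherwise normalize $\Lambda$ by $\Lambda(t)$, and recenter the slow time if $T\to\infty$. By (12), $Y=\sqrt{\Lambda\Lambda}\,c$ is, up to $o(1)$, an explicit term plus a convolution with $\mathcal K$. The convergence of $\mathcal K$ and Step 2 make this family asymptotically equicontinuous. A subsequence therefore converges locally uniformly.

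In Regime I, (11) gives $\Lambda\to Y(T,0)$. This limit cannot vanish: since $|Y|\le2\Lambda$, Gronwall's inequality would keep it zero, contrary to the normalization. In Regime II, (7) gives equicontinuity of $\log\Lambda$ and the stated closure. So the limit solves (13).

If $T$ stays bounded, the limit is covered by Proposition 4(a), or in Regime II starts from and remains at $\operatorname{sech}$. If $T\to\infty$, it equals $\operatorname{sech}$ by (H1), (H2) and Proposition 4(b). This improves (H2), and improves (H1) on any bounded range of $u$. Since $\mu\ge1/2$ for $T\ge1$, summing over windows of length at most one improves (H3).

**Step 4: large lags.** Let $u\ge u_1$. The first term of (12) is small for $T\ge L$, by Cauchy–Schwarz and (H3). For $T\le L$ it is small when $u_1$ is large, by the local central limit theorem.

By Step 2, the integral gives little mass to lags $|u'|<u_0$ when $u_1$ is large. Elsewhere $|c|^3\le\delta^3$. So for a suitable $u_1$,
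$$|c(t,s)|\le C_0\delta^3+\delta/4+o(1)<\delta.$$

Hence $t_*=\infty$. Since $C=\gamma c+O(\gamma^2)$ and $\delta$ is arbitrary, Theorem 1(a) follows. ∎

### D. Lyapunov exponent: proof of Theorem 1(b)

Let $\mathcal G_x$ be the smallest closed subspace that contains $\xi$ and $UH_x$, where $H_x=L^2(\mathcal G_x)$. Put $\mathcal G'=\mathcal G\ominus\mathcal G_x$. Then $x(t)\in H_x$.

The space $H_x\otimes\mathcal G'$ is orthogonal to $H_x$, and $U$ maps it into $\mathcal G'$. The perturbation therefore stays in this space, and the linearized equation becomes
$$(1+\partial_t)v=gU(\phi'v)+\int_0^tK(t,s)\phi'(s)v(s)\,ds.$$

Let $\zeta=Pv$ and $M(t)=\sup_{s\le t}\|\zeta(s)\|$. On this space, $P$ averages over $\mathcal G_x$. As in (8), we obtain $\|P^\perp v\|\lesssim\gamma^2M$ and
$$P(\phi'v)=\chi\zeta+O(\gamma^3M),\qquad P^\perp(\phi'v)=-(z^2-q)\zeta+O(\gamma^2M).$$

The proof of Lemma 3 now gives (6) for $\zeta$, with the same $\sigma$. The term $F$ is replaced by $-(z^2-q)\zeta$, and the errors are multiplied by $M/\sqrt\gamma$. Step 1 gives $M^2\lesssim\gamma$ for bounded $T$. Thus $G=\langle\zeta(t),\zeta(s)\rangle/\gamma$ obeys (12), with $3c^2G$ in place of $c^3$ and error $o(M^2/\gamma)$. Its limits solve
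$$\partial_TG=\partial_u^2G+(6c^2-\mu)G,\qquad |G(T,u)|\le G(T,0).$$

Starting from $T=0$, comparison gives $G\ge c>0$. The operator $\mathcal L=\partial_u^2-1+6\operatorname{sech}^2u$ has eigenfunction $\operatorname{sech}^2u$ with eigenvalue $3$. So $\int G\operatorname{sech}^2u\,du$ eventually grows at rate at least $2$. For small $\gamma$ there is consequently a *record time*, at which $\|\zeta\|=M$, beyond any prescribed slow time.

Now take record times with $\gamma\to0$ and $T\to\infty$. Recenter time, and normalize $\zeta$ at the record. Then $G$ is bounded in the past, and for one further unit of slow time by Gronwall's inequality. Any limit is a bounded even solution of $\partial_TG=\mathcal LG$ on $(-\infty,1]$, with $G(0,0)=1$.

By the Appendix, the rest of the even spectrum of $\mathcal L$ is stable, so $G=e^{3T}\operatorname{sech}^2u$. Each late record is therefore followed, after slow time $1+o(1)$, by another that is larger by a factor $e^{3/2+o(1)}$. Iterating gives the exponent $(1/2+o(1))\gamma^2$. ∎

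## V. Fixed points

The result of this section does not require $g$ to be near one. Its strategy of conditioning on a finite approximation resembles that used for energy landscapes in [13], but here there is no energy function.

**Theorem 3.** *Fix any $g,p>0$, $k\in\mathbb R$, initial state (2) and halting time. Suppose the halted infinite network converges in $H$ to $x^*$, and put $D=\phi'(x^*)$. Assume that $g^2\mathbb ED^2<1$ and that $-1+(gU+A)D$ has spectrum in the open left half-plane.*

*Then, with high probability, the halted finite network converges to a fixed point $x_N^*$. This point attracts a ball exponentially, with radius and rate independent of $N$. The convergence in Lemma 1 extends to $x_N^*\to x^*$.*

We use two published results.

- *Strong freeness* [14]. If polynomials in some deterministic matrices converge in normalized trace and operator norm, the same holds jointly with an independent GOE matrix, whose limit is a free semicircular element. We apply this to an i.i.d. Gaussian matrix by viewing it as an off-diagonal GOE block.
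- *Powers of $R$-diagonal elements* [15]. Such an element $a$ satisfies $\|a^m\|\le(m+1)\|a\|\|a\|_2^{m-1}$. A circular element times an element free from it is $R$-diagonal.

*Proof.* The constants $C,c_0$ below are independent of $N$ and of the auxiliary parameters $\delta,L$.

**Step 0: a finite approximation.** Choose $t_\delta$ with $\|x(t_\delta)-x^*\|\le\delta$. Choose a program giving $\hat x$ and $\hat A$ within $\delta$ of $x(t_\delta)$ and $A$, both in $H$ and with high probability in $\mathbb R^N$. Here $\hat A$ is a positive combination of terms $k\phi\otimes\phi$, with total weight at most one.

Round $\phi'(\hat x)$, with $L^2$ error $\delta$, to a step function $\hat D\in[0,1]$ of $\hat x$. Give each value positive probability and place the jumps away from atoms.

Write $\hat W=J+\hat A$ and $\hat M=-1+\hat W\hat D$. In the infinite network, $\hat W$ maps $H$ boundedly into $L^4$. Hence $\hat D\hat W$ is within $C\sqrt\delta$ of $D(gU+A)$ in operator norm. Reversing a product preserves its nonzero spectrum, so $-1+\hat D\hat W$ is exponentially stable, uniformly for small $\delta$. The identity
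$$e^{t\hat M}=e^{-t}+\hat W\int_0^te^{-(t-s)}e^{s(-1+\hat D\hat W)}ds\,\hat D$$
then gives $\|e^{t\hat M}\|\le Ce^{-c_0t}$ on $H$.

**Step 1: the finite Jacobian.** Let $\Pi$ project onto the program's queries $p_i$, and let $J'$ be an independent copy of $J$. Then $\tilde J=J'\Pi+J(1-\Pi)$ has the law of $J$ and is independent of $\hat D$. Also
$$\hat W=\tilde J+\Gamma,\qquad\Gamma=\sum_i(Jp_i-J'p_i)\otimes p_i+\hat A.$$
The vectors $J'p_i/g$ are new Gaussian inputs. So $\Gamma$ has a counterpart that maps $H$ into $L^4$ with norm at most $C$, whatever its rank.

Fix $L$. Since $g\|\hat D\|_{L^2}$ is bounded away from one, the two cited results give $\|e^{t(-1+\tilde J\hat D)}\|\le Ce^{-c_0t}$ for $t\le L$, with high probability.

The norm of a finite-rank operator is determined by Gram matrices. So Lemma 1 and Step 0 give $\|e^{t\hat M}\Gamma\|\le Ce^{-c_0t}$ on $\mathbb R^N$ for $t\le L$. Now use
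$$e^{t\hat M}=e^{t(-1+\tilde J\hat D)}+\int_0^te^{(t-s)\hat M}\Gamma\hat D\,e^{s(-1+\tilde J\hat D)}ds.$$
After decreasing $c_0$, we obtain

$$
\|e^{t\hat M}\|\le Ce^{-c_0t}\quad\text{on }\mathbb R^N,\qquad t\le L. \tag{14}
$$

**Step 2: small groups of neurons interact weakly.** We claim that for every $\omega>0$ there is $\epsilon>0$, independent of $\delta$, such that with high probability

$$
\|1_Ie^{t\hat M}\hat W1_{I'}\|\le\omega\quad\text{for all }t\le L\text{ and }|I|,|I'|\le\epsilon N. \tag{15}
$$

Truncating the exponential leaves finitely many terms
$$(\hat W\hat D)^m\hat W=(\tilde J\hat D)^m\tilde J+\sum_{j\le m}(\hat W\hat D)^j\Gamma(\hat D\tilde J)^{m-j}.$$
Lemma 1, the $L^4$ bounds and Hölder's inequality give $\|1_I(\hat W\hat D)^j\Gamma\|\le C_j\epsilon^{1/4}+o(1)$, uniformly in $I$.

For the first term, condition on $\hat D$ and fix unit vectors $f,f'$. By induction, each multiplication by $\tilde J$ in $(\tilde J\hat D)^m\tilde Jf'$ acts on a vector asymptotically orthogonal to the earlier ones. It therefore returns a fresh Gaussian vector, up to $o(1)$. Hence $\langle f,(\tilde J\hat D)^m\tilde Jf'\rangle\to0$ in probability, uniformly in $f,f'$.

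This quantity is Lipschitz in $\tilde J$ on $\{\|\tilde J\|\le3g\}$. By Gaussian concentration for a Lipschitz extension, its modulus exceeds $\omega'$ on that event with probability at most $2e^{-c_m\omega'^2N}$. Nets of $\epsilon N$-sparse unit vectors have size $e^{O(\epsilon\log(1/\epsilon))N}$. A union bound proves (15).

**Step 3: a whole ball contracts.** Let $D(t)\in[0,1]^N$ satisfy $\|D(t)-\hat D\|\le\epsilon_1$ as vectors. Factor $D-\hat D=\Xi_1\Xi_2$ with $|\Xi_1|=|\Xi_2|\le1$. Outside $\epsilon N$ coordinates, $|D-\hat D|\le\epsilon_1/\sqrt\epsilon$. For small $\epsilon_1$, (15) thus gives
$$\|\Xi_2(t)e^{(t-s)\hat M}\hat W\Xi_1(s)\|\le2\omega.$$

Let $\dot v=(-1+\hat WD(t))v$ with $\|v(0)\|=1$, and take $\omega\le1/L$. Duhamel's formula, (14) and Gronwall's inequality give $\|\Xi_2v(t)\|\le C(e^{-c_0t}+\omega)$. A second use of Duhamel's formula gives
$$\|v(L)\|\le C\big[(1+L)e^{-c_0L}+\omega\big].$$
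Choose $L$, then $\omega$, to make this at most $1/4$. For small $\delta$, replacing $\hat A$ by $A$ leaves it below $1/2$.

The difference of two halted trajectories solves such a linear equation, and so does the velocity $\dot x$. Both therefore decay exponentially inside the ball of radius $\epsilon_1/2$ about $\hat x$, with constants independent of $\delta$ and $N$.

At time $t_\delta$, the finite network is within $\delta$ of $\hat x$ and has speed $O(\delta)$. Its remaining path thus has length $O(\delta)$. It never leaves the ball and converges to a fixed point, which attracts a smaller ball. Since $\delta$ is arbitrary, the last assertion follows too. ∎

## VI. Freezable chaos

We now prove Theorem 2. It suffices to argue along any sequence with $\gamma\to0$ and $\gamma^2t_h\to\infty$.

### A. The halted dynamics

Put $\mathbf e=z(t_h)/\|z(t_h)\|$, $\mathcal B=B/\gamma$ and $\tau=\gamma(t-t_h)$. Lemma 3 and Theorem 1 give
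$$A=k\gamma\,\mathbf e\otimes\mathbf e+o(\gamma),\qquad\|P^\perp Af\|_{L^6}\lesssim\gamma^2\|f\|.$$

Along the *unhalted* continuation, $\sigma=o(\gamma)$. So (6) and Lemma 2 give $z/\sqrt\gamma=e^{\tau\mathcal B}\mathbf e+o(1)$ for bounded $\tau$. By Theorem 1,

$$
\langle e^{\tau\mathcal B}\mathbf e,e^{\tau'\mathcal B}\mathbf e\rangle\to\kappa(\tau-\tau') \tag{16}
$$

locally uniformly. This relation expresses the correlation between $A$ and $J$.

For the halted network, let $y=Px/\sqrt\gamma$. While $\|y\|\lesssim1$, we again have $\|P^\perp x\|_{L^6}\lesssim\gamma^{5/2}$ and (8). Up to forcing terms $P\mathcal Bh+o(1)$, with $\|h\|\lesssim\gamma$, the state obeys

$$
\partial_\tau y=\mathcal My+(1-k-\|y\|^2)y,\qquad\mathcal M=\mathcal B+k\,\mathbf e\otimes\mathbf e. \tag{17}
$$

By Lemma 2 and Gronwall's inequality, these terms change $y$ by $o(1)$ over any window of bounded length, wherever the window starts.

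Equation (17) gives $\partial_\tau\|y\|^2\le2(1-\|y\|^2)\|y\|^2$. Induction over windows therefore keeps the true $y$ bounded for all time. With $V(\tau)=e^{\tau\mathcal M}y(0)$, the solution of (17) is

$$
y(\tau)=\frac{e^{(1-k)\tau}V(\tau)}{\big(1+2\int_0^\tau e^{2(1-k)\tau'}\|V(\tau')\|^2d\tau'\big)^{1/2}}. \tag{18}
$$

### B. Above the threshold

Let $f_\gamma(s)=\langle\mathbf e,(s-\mathcal B)^{-1}\mathbf e\rangle$. By (16), it converges to the Laplace transform $f$ of $\kappa$, uniformly on $\operatorname{Re}s\ge\lambda/2$.

The spectral density $\nu$ of $\kappa$ is even and strictly decreasing in $|\omega|$. As in [17],
$$\operatorname{Im}f(s_1+is_2)=-\int_0^\infty\frac{\omega\,[\nu(s_2-\omega)-\nu(s_2+\omega)]}{s_1^2+\omega^2}\,d\omega$$
is nonzero unless $s_2=0$. So $1-kf$ has just one zero in the right half-plane, the simple zero $\lambda$. By Rouché's theorem, $1-kf_\gamma$ has just one zero in $\operatorname{Re}s\ge\lambda/2$, a real number $\lambda_\gamma=\lambda+o(1)$.

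By the rank-one resolvent formula, the resolvent of $\mathcal M$ with this pole removed is uniformly bounded on that half-plane. We use the Gearhart–Prüss theorem in the quantitative form of [16]: such a bound implies the corresponding semigroup bound, with a constant depending only on it and on an a priori growth estimate. Here that estimate is $\|e^{\tau\mathcal M}\|\le e^{k\tau}$. With $R=(\lambda_\gamma-\mathcal B)^{-1}$ and $\psi=R\mathbf e$, it gives

$$
e^{\tau\mathcal M}y=e^{\lambda_\gamma\tau}\frac{\langle\mathbf e,Ry\rangle}{|f_\gamma'(\lambda_\gamma)|}\,\psi+O(e^{\lambda\tau/2}\|y\|). \tag{19}
$$

We have $\langle\mathbf e,\psi\rangle=1/k$, and (16) gives $\|\psi\|^2=1/(k\lambda)+o(1)$. Also $\langle\mathbf e,R\xi'\rangle=0$, since $R\xi'\in\mathcal G'$. So, from either $\mathbf e$ or $\beta\mathbf e+\xi'$, the solution (18) converges, uniformly in $\gamma$, to
$$y^\circ=(\lambda_\gamma+1-k)^{1/2}\,\psi/\|\psi\|.$$
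Its cosine with $\mathbf e$ is $\sqrt{\lambda/k}+o(1)$.

The linearization of (17) at $y^\circ$ is $\mathcal M^\circ=\mathcal M-\lambda_\gamma-2y^\circ\otimes y^\circ$. It acts as $-2\|y^\circ\|^2$ on $\psi$, and is stable modulo $\psi$ by (19). Thus $\|e^{\tau\mathcal M^\circ}\|\le Ce^{-c_0\tau}$. For any $\delta_1>0$ and small $\gamma$, comparison over successive windows shows that the true $y$ eventually stays within $\delta_1$ of $y^\circ$.

It remains to prove actual convergence at fixed $\gamma$. Consider $\dot v=-v+(gU+A)D(t)v$, where $D$ is an average of $\phi'(x)$ over states in this neighborhood with $\|P^\perp x\|_{L^6}\lesssim\gamma^{5/2}$. For $\zeta\in\mathcal G$, Hölder's inequality and Wick's formula give $\|(D-1)\zeta\|\lesssim\gamma\|\zeta\|$ and
$$PD\zeta=\zeta-\gamma\big(\|y^\circ\|^2+2y^\circ\otimes y^\circ\big)\zeta+O(\gamma\delta_1+\gamma^2)\|\zeta\|.$$

Hence $\zeta=Pv$ and $v^\perp=P^\perp v$ obey
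$$\partial_\tau\zeta=\big(\mathcal M^\circ+O(\delta_1)+o(1)\big)\zeta+P\mathcal Bh+O(\|v^\perp\|/\gamma),\qquad\dot v^\perp=-v^\perp+O(\gamma^2\|v\|),$$
with $\|h\|\lesssim\gamma\|\zeta\|$. The initial value of $v^\perp$ acts on $\zeta$ as a kick of size $O(\|v(0)\|)$. By Lemma 2, after a window of length $L$,
$$\|v\|\le\big[Ce^{-c_0L}+C_L(\delta_1+o(1))\big]\|v(0)\|.$$
For large $L$ and small $\delta_1$, the bracket is below $1/2$.

Apply this to differences of trajectories, including time shifts. Both initial conditions then converge to one fixed point $x^*$. Taking $D=\phi'(x^*)$ gives the spectral hypothesis of Theorem 3. Finally,
$$g^2\mathbb ED^2=1-2\gamma\big(\lambda+O(\delta_1)+o(1)\big)<1.$$
So Theorem 3 applies. By Lemma 1, the cued finite trajectory enters the ball attracted to $x_N^*$. This proves Theorem 2(a). ∎

### C. Below the threshold

Consider any window $[0,L]$ after the halt, with bounded initial state $y_0$. A contraction $\mathcal S$ satisfies
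$$|\langle\mathcal S\mathbf e,\mathcal Sy\rangle-\langle\mathbf e,y\rangle|\le(1-\|\mathcal S\mathbf e\|^2)^{1/2}\|y\|.$$
For $\mathcal S=e^{\tau\mathcal B}$, the right side is $o(1)$ by (16). Therefore
$$n_0(\tau):=\langle\mathbf e,e^{\tau\mathcal B}y_0\rangle=\langle e^{(L-\tau)\mathcal B}\mathbf e,e^{L\mathcal B}y_0\rangle+o(1).$$
Schur's test for the Gram kernel (16) gives $\int_0^Ln_0^2\le2\|y_0\|^2/k_c+o(1)$.

The overlap $n=\langle\mathbf e,V\rangle$ solves the Volterra equation $n=n_0+k\,\kappa*n+o(1)$. Since $k<k_c$, Young's inequality gives $\int_0^Ln^2\le C+o(1)$, with $C$ independent of $L$.

Squaring Duhamel's formula for $V$ and using the same near-isometry gives
$$\|V(\tau)\|^2=\|e^{\tau\mathcal B}y_0\|^2+2k\int_0^\tau n^2+o(1)\ge\langle\mathbf e,y_0\rangle^2-o(1).$$
By (18), $\langle\mathbf e,y\rangle=n\|y\|/\|V\|$. So $|\langle\mathbf e,y_0\rangle|\ge\delta_1$ implies $\int_0^L\langle\mathbf e,y\rangle^2\le C/\delta_1^2+o(1)$.

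In each window, apply this bound from the first time the overlap reaches $\delta_1$ in modulus. The mean square overlap over the window is then at most $\delta_1^2+C/(\delta_1^2L)+o(1)$. Taking $\delta_1$ small and then $L$ large proves Theorem 2(b). ∎

## VII. Discussion

Equation (17) explains the value of the threshold. In the frequency representation of the chaotic trajectory, it describes oscillators with frequency density $\nu$, coupled through their mean with strength $k$. The value $k_c=1/(\pi\nu(0))$ is their synchronization threshold, and forgetting below it is the Landau damping known from the Kuramoto model [18]. Neither the threshold nor the fidelity $\sqrt{\lambda/k}$ depends on $p$.

Theorems 1 and 2 are confined to $g$ near one, and we have not estimated $\gamma_0$. They do not cover $k=k_c$, where the semifreezable region of [1] is predicted to close. The persistence of chaos and the loss of memory are proved with $N\to\infty$ first, whereas storage is proved for finite networks and infinite times. Away from $g=1$, Theorem 3 reduces permanent storage to convergence and stability in the mean-field theory.

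## Appendix: The limit equation

### 1. Proof of Proposition 4(a)

We compare slopes at equal heights, in the spirit of [19]. Primes denote $\partial_u$.

The function $Y$ solves $\partial_TY=Y''+2c^2Y$ and is smooth for $T>0$. On bounded ranges of $T$, heat-kernel smoothing gives $|c'|\lesssim T^{-1/2}$ and $|c''|\lesssim T^{-1}$. By the Feynman–Kac formula, $Y$ is proportional to the heat kernel times
$$\mathbb E\exp\int_0^T2c^2\big(S,\,uS/T+\mathsf b_S\big)\,dS,$$
where $\mathsf b$ is a Brownian bridge. This factor is at least one, and it and its first two $u$-derivatives are bounded. So $c>0$, and $v=-\log c$ satisfies, uniformly in $u$,
$$v=\frac{u^2}{4T}+O(1),\qquad v'=\frac u{2T}+O(1),\qquad v''=\frac1{2T}+O(1).$$

For $u\ge0$, define $Z$ and $a$ by
$$Z=v'^2+c^2=1+av.$$
At $u=0$, the value of $a$ is $a_0=2(v''(0)-1)$. The constraint $c(T,0)=1$ gives $\mu=1-a_0/2$.

The estimates above show that $Ta\to1$ uniformly as $T\to0$, and that $a\to1/T$ as $u\to\infty$. As long as $a\ge0$, we have $v''(0)\ge1$ and $v'>0$ for $u>0$. We may then use $v$ as the spatial variable, and (13) becomes
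$$Z_T=v'^2(Z_{vv}-Z_v)-\tfrac12Z_v^2-\mu Z_v+2c^2(Z-\mu).$$

At an interior point where $a_v=0$, this reads
$$a_T=v'^2a_{vv}-a^2-2a\Big[\frac{1-c^2}v-c^2\Big]+\frac{(a_0-a)(a/2+c^2)}v.$$
The bracket lies in $[0,2]$. At $v=0$, expansion to first order gives $a_T=(a+2)(a_v-a)$.

Hence $a_T\le-a^2$ at a spatial maximum, and $a_T\ge-a^2-4a$ at a spatial minimum. It follows that $0<a\le1/T$ for all $T$. This gives the bounds on $\mu$, and
$$1-e^{-2v}\le v'^2\le1-e^{-2v}+v/T.$$
Integrating $du=dv/v'$ gives $c\le\operatorname{sech}u$ and the uniform convergence. ∎

### 2. Proof of Proposition 4(b)

We work with even, bounded, uniformly continuous functions. In Regime II, the linearization at $\operatorname{sech}$ is
$$w\mapsto\mathcal Lw-\theta w(0)\operatorname{sech},\qquad\theta=12-6b>2.$$

In Regime I, $\tilde Y=e^{-T}Y$ solves $\partial_T\tilde Y=\tilde Y''-\tilde Y+2\tilde Y^3/\tilde Y(0)^2$. Its linearization is $\mathcal Lw-4w(0)\operatorname{sech}^3$, which annihilates $\operatorname{sech}$. Passing to $c=\tilde Y/\tilde Y(0)$ means working modulo $\operatorname{sech}$.

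In both cases, and for $\mathcal L$ itself, the semigroup is a compact perturbation of $e^{T(\partial_u^2-1)}$. It therefore suffices to examine eigenvalues $s$ with $\operatorname{Re}s\ge0$. Each eigenvalue problem has the form
$$(s-\mathcal L)w=-m\operatorname{sech},$$
with $w(0)=0$ in Regime I and $m=\theta w(0)$ in Regime II.

Apply the classical Darboux transformation
$$h=(\partial_u+\tanh u)(\partial_u+2\tanh u)w=w''+3w'\tanh u+2w.$$
It intertwines $\mathcal L$ with $\partial_u^2-1$ and maps $\operatorname{sech}$ to $\operatorname{sech}^3$. So $(s+1-\partial_u^2)h=-m\operatorname{sech}^3$.

The function $\operatorname{sech}^3$ is the Fourier transform of a probability measure $\nu_3$. Hence $h(0)=-m\Phi(s)$, where
$$\Phi(s)=\int\frac{\nu_3(d\omega)}{s+1+\omega^2}.$$
Since $(1-\partial_u^2)\operatorname{sech}=2\operatorname{sech}^3$, we have $\Phi(0)=1/2$. Evaluating the eigenvalue equation at $u=0$ gives
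$$(s-3)w(0)=-m\big(1+\Phi(s)\big).$$

If $m=0$, then $h=0$, and evenness gives $w\propto\operatorname{sech}^2$. This is the statement about $\mathcal L$ used in Sec. IV D; the eigenvalue is simple because $\mathcal L$ is symmetric.

In Regime I, $w(0)=0$ and $\operatorname{Re}\Phi>0$ force $m=0$, and then $w=0$.

In Regime II, a nonzero eigenfunction requires
$$s-3+\theta\big(1+\Phi(s)\big)=0.$$
For real $s\ge0$, we have $\Phi(s)\ge1/(2+2s)$. The left side then exceeds $s-1+1/(1+s)\ge0$.

For nonreal $s$, the imaginary part requires $\theta\int|s+1+\omega^2|^{-2}\nu_3(d\omega)=1$. Then $\theta\operatorname{Re}\Phi\ge1$, so the real part is at least $\theta-2>0$.

The linearization is thus exponentially stable in both regimes. The flow over a sufficiently long time strictly contracts a neighborhood of $\operatorname{sech}$. A solution that has been in that neighborhood for all negative times must equal $\operatorname{sech}$. ∎
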